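# The Limits of Moment-Based Sample Size Formulas for Longitudinal Studies with Random Slopes

Claude

*Autonomous unpublished manuscript*

## Summary

When participants enter a longitudinal study at different ages and their slopes on age are random, the required sample size depends on more than the mean and variance of entry age. We determine how closely moments can fix it. We assume complete follow-up on a common schedule, known covariance parameters and the large-sample generalized least squares variance.

Given the first $2m$ moments of entry age in each exposure group, and no other restriction, we find the exact range of the sample size. The result covers every contrast in every identifiable linear model whose covariates are polynomials of degree at most $m$ in entry age. It gives the smallest worst-case error that any formula with these inputs can have.

For two groups with linear trends and a common variance of entry age, the two-moment range has a simple form. As that variance grows, the ratio of its ends tends to the reciprocal of the slope reliability for a difference in slopes, and to infinity for a constant difference. For these two comparisons, the range closes like $\exp\{-(c+o(1))\sqrt m\}$ with normal moments, where $c$ is explicit, and it never closes with lognormal moments.

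## 1 Introduction

Sample size formulas for comparing rates of change under random intercepts and slopes are well established when all participants share the same scheduled times (Schlesselman, 1973; Raudenbush and Liu, 2001; Zhao and Edland, 2021). In an observational cohort the time scale is often age, and entry ages vary. If the covariance of the responses is free of the covariates, two moments of the covariates determine the large-sample variance (Tu et al., 2004). A random slope on age breaks this condition. Designs with several age cohorts have been evaluated or optimized numerically (Ouwens et al., 2002; Moerbeek, 2011; Galbraith et al., 2017), but those calculations use the entry-age distribution itself.

Basagaña and Spiegelman (2022, section 3.4) met this difficulty in their treatment of observational studies. Their inputs are the mean and variance of entry age in each exposure group, and for random slopes they add an assumption of normality. They also tried uniform, beta and lognormal distributions. For a constant group difference, the variance moved in both directions and they could find no rule. For a difference in slopes, strong skewness increased the variance, and their grid searches suggested that ignoring the spread of entry ages is conservative. This leaves open how wrong the normal calculation can be, and whether a better formula, perhaps using skewness and kurtosis, could remove the error.

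We answer both questions. From any $2m$ moments we construct two explicit information matrices. For every contrast, the two variances they give are the exact ends of the range of possible variances. We also prove that the lack of a rule is unavoidable: among distributions with a given mean and variance, none is uniformly better than another.

Two earlier ideas are used. First, Graßhoff et al. (2012, 2019) studied D-optimal designs for random coefficient regression with one observation per participant. The matrix (2.6) below is the information matrix of their straight-line model. Second, the Stieltjes transforms of distributions with given moments, evaluated at one complex point, fill a disc. This is the classical Weyl disc (Akhiezer, 1965; di Dio, 2015), which we rederive in matrix form. Our contribution is the reduction of the repeated measures problem to that disc, the pair of matrices that is sharp for all contrasts, and the resulting limits on sample size formulas.

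Section 2 gives the model and the reduction. Section 3 gives the exact ranges, section 4 their consequences for design, and section 5 two examples. Section 6 discusses the limitations. Proofs are in the Appendix.

## 2 Notation and Preliminary Results

Participants belong to finitely many groups $k$, in proportions $w_k>0$. A participant who enters at age $t_0$ is measured at ages $t_0\mathbf 1+\mathbf s$. Here $\mathbf s=(s_0,\dots,s_r)'$ is a fixed nonconstant vector, for example $s_j=js$. The responses have mean $\mathbf X_k(t_0)\mathbf B$ and covariance

$$
\boldsymbol\Sigma(t_0)=\mathbf Z\mathbf D\mathbf Z'+\mathbf R,\qquad \mathbf Z=(\mathbf 1,\;t_0\mathbf 1+\mathbf s),\qquad 
\mathbf D=\begin{pmatrix}\sigma_{b_0}^2&\sigma_{01}\\ \sigma_{01}&d\end{pmatrix}. \tag{2.1}
$$

The matrix $\mathbf D$ is positive semidefinite, with slope variance $d>0$. The matrix $\mathbf R$ is positive definite and does not depend on $t_0$. The choice $\mathbf R=\sigma^2_{within}\mathbf I$ gives the random slopes model of Basagaña and Spiegelman, and other choices add serial correlation.

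We assume that the entries of $\mathbf X_k$ are polynomials in $t_0$ of degree at most $m$, where $m\ge1$. We also assume identifiability: no $\mathbf B\ne\mathbf 0$ makes every $\mathbf X_k(\cdot)\mathbf B$ vanish identically. For a contrast $\mathbf c\neq\mathbf 0$, the information, the variance and the number of participants needed for power $\pi$ at level $\alpha$ are

$$
\mathbf M=\sum_k w_k\,\mathbb E_k[\mathbf X_k'\boldsymbol\Sigma^{-1}\mathbf X_k],\qquad 
W=\mathbf c'\mathbf M^{-1}\mathbf c,\qquad 
N=\frac{(z_\pi+z_{1-\alpha/2})^2}{(\mathbf c'\mathbf B)^2}\,W. \tag{2.2}
$$

The expectation $\mathbb E_k$ is over entry age in group $k$. We ignore rounding, so ratios of $W$ are ratios of sample sizes.

The two main cases have $k\in\{0,1\}$ and $w_1=p_e$, the exposure prevalence. They are the constant mean difference (CMD) and the linearly divergent difference (LDD), with means at age $t$

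$$
\beta_0+\beta_1t+\beta_2k \qquad\text{(CMD; the contrast is }\beta_2\text{)}, \tag{2.3}
$$

$$
\gamma_0+\gamma_1t+\gamma_2k+\gamma_3tk \qquad\text{(LDD; the contrast is }\gamma_3\text{)}. \tag{2.4}
$$

The between-participant variance is smallest at age $t^*=-\sigma_{01}/d$, where it equals $d_0=\sigma_{b_0}^2-\sigma_{01}^2/d$. Define

$$
\begin{gathered}
\bar s=\frac{\mathbf 1'\mathbf R^{-1}\mathbf s}{\mathbf 1'\mathbf R^{-1}\mathbf 1},\qquad 
\tilde{\mathbf s}=\mathbf s-\bar s\mathbf 1,\qquad 
v=\frac1{\tilde{\mathbf s}'\mathbf R^{-1}\tilde{\mathbf s}},\qquad 
A=d_0+\frac1{\mathbf 1'\mathbf R^{-1}\mathbf 1},\\
\lambda=\frac d{d+v},\qquad \delta=\frac dv,\qquad L=\sqrt{\frac A{\lambda v}},\qquad y=\frac{t_0+\bar s-t^*}{L}.
\end{gathered}\tag{2.5}
$$

Thus $v$ is the error variance of one participant's estimated slope, $\lambda$ is the slope reliability, and $y$ is a standardized entry age. For a distribution $F$ of $y$, put

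$$
\mathbf S(F)=\mathbb E_F\!\left[\frac{\mathbf f\mathbf f'}{1+y^2}\right],\qquad \mathbf f=(1,y)'. \tag{2.6}
$$

This matrix has trace one. We number rows and columns from zero.

There are matrix polynomials $\mathbf P_k(y)$ of degree at most $2m$, and constant two-column matrices $\mathbf H_k$, such that

$$
\mathbf M=\sum_k w_k\left\{\mathbb E_k[\mathbf P_k(y)]+\mathbf H_k\mathbf S(F_k)\mathbf H_k'\right\} \tag{2.7}
$$

(Appendix A.1). Beyond its first $2m$ moments, the distribution $F_k$ in group $k$ therefore matters only through $\mathbf S(F_k)$.

For a symmetric $2\times2$ matrix $\mathbf S$, write $a=S_{00}$, $\xi=S_{01}/S_{00}$ and $h=S_{11}-S_{01}^2/S_{00}$. With these quantities computed from $\mathbf S(F_k)$, the two main variances are

$$
W_{\rm CMD}=A\left\{\frac1{w_0a_0}+\frac1{w_1a_1}+\frac{(\xi_1-\xi_0)^2}{\delta+w_0h_0+w_1h_1}\right\}, \tag{2.8}
$$

$$
W_{\rm LDD}=\sum_{k=0}^1\frac{d+v}{w_k\,(1+h_k/\delta)}. \tag{2.9}
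$$

## 3 Sample Size when Only Moments Are Known

### 3.1 General case

In each group, fix the first $2m$ moments of entry age at those of some distribution with at least $m+1$ support points. Call a distribution on the real line *admissible* for that group if it has these moments. With $\mathbf y_m=(1,y,\dots,y^{m-1})'$, define for each group

$$
\begin{gathered}
\mathbf S^-=\mathbb E[\mathbf f\mathbf y_m']\,\big\{\mathbb E[(1+y^2)\mathbf y_m\mathbf y_m']\big\}^{-1}\,\mathbb E[\mathbf y_m\mathbf f'],\\
\varepsilon=1-\operatorname{tr}\mathbf S^-,\qquad \mathbf S^+=\mathbf S^-+\varepsilon\mathbf I .
\end{gathered}\tag{3.1}
$$

These quantities use only the fixed moments. Appendix A.2 shows that, as $F$ runs over the admissible distributions, $\mathbf S(F)$ runs over the disc

$$
\{\mathbf S^-+\varepsilon\mathbf U:\ \mathbf U\succeq0,\ \operatorname{tr}\mathbf U=1\}, \tag{3.2}
$$

omitting at most one boundary point. Here $\succeq$ is the positive semidefinite order. If $q_0=1,q_1,\dots,q_m$ are the orthonormal polynomials in $y$ and $\mathrm i=\sqrt{-1}$, then

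$$
\varepsilon=\Big\{\sum_{j=0}^m|q_j(\mathrm i)|^2\Big\}^{-1}>0. \tag{3.3}
$$

Let $\mathbf M^-$ and $\mathbf M^+$ be (2.7) with each $\mathbf S(F_k)$ replaced by $\mathbf S_k^-$ and $\mathbf S_k^+$, respectively. No distribution produces $\mathbf S^-$ or $\mathbf S^+$, since their traces differ from one. They nevertheless give exact answers.

**Result 1.** *Under the assumptions of section 2, for every contrast $\mathbf c$, the infimum and supremum of $W$ over all choices of an admissible distribution for each group are*

$$
W_{\rm lo}=\mathbf c'(\mathbf M^+)^{-1}\mathbf c,\qquad W_{\rm hi}=\mathbf c'(\mathbf M^-)^{-1}\mathbf c. \tag{3.4}
$$

*Every value strictly between them occurs. If $\mathbf M^-$ is nonsingular, as it is under CMD and LDD, each end is attained or approached with $m+1$ entry ages per group. If it is singular, $W_{\rm hi}$ means $\sup_{\mathbf B}(2\mathbf c'\mathbf B-\mathbf B'\mathbf M^-\mathbf B)$, which may be infinite.*

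The proof is in Appendix A.3. Now let $\widehat N$ be any sample size calculated from the effect size, model, schedule, covariance parameters, group proportions and these moments. It is the same for all admissible distributions, so

$$
\sup\ \max\left(\frac{\widehat N}{N},\frac{N}{\widehat N}\right)\ \ge\ \sqrt{\frac{W_{\rm hi}}{W_{\rm lo}}}. \tag{3.5}
$$

When $W_{\rm hi}$ is finite, equality is obtained by using $\sqrt{W_{\rm lo}W_{\rm hi}}$ in (2.2). The smallest sample size that suffices for all admissible distributions uses $W_{\rm hi}$.

### 3.2 Mean and variance

For the rest of section 3 we consider CMD and LDD. Like Basagaña and Spiegelman, we give entry age the same variance in both groups. In their notation it is $V=(1-\rho_{e,t_0}^2)V(t_0)>0$, where $V(t_0)$ is the overall variance and $\rho_{e,t_0}$ is the correlation with exposure. Put

$$
\omega=V/L^2,\qquad \bar y_k=\mathbb E_k[y],\qquad n_k=1+\bar y_k^2+\omega .
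$$

For $m=1$, (3.1) gives $\mathbf S_k^-=(1,\bar y_k)'(1,\bar y_k)/n_k$ and $\varepsilon_k=\omega/n_k$. The values of $(a,\xi,h)$ are then

$$
\Big(\frac1{n_k},\ \bar y_k,\ 0\Big)\ \text{ for }\mathbf S_k^-,\qquad 
\Big(\frac{1+\omega}{n_k},\ \frac{\bar y_k}{1+\omega},\ \frac\omega{1+\omega}\Big)\ \text{ for }\mathbf S_k^+. \tag{3.6}
$$

Substitution in (2.8) and (2.9) gives the following exact ranges.

#### 3.2.1 CMD

$$
\begin{aligned}
W_{\rm hi}&=A\left\{\frac{n_0}{w_0}+\frac{n_1}{w_1}+\frac{(\bar y_1-\bar y_0)^2}{\delta}\right\},\\
W_{\rm lo}&=\frac A{1+\omega}\left\{\frac{n_0}{w_0}+\frac{n_1}{w_1}+\frac{(\bar y_1-\bar y_0)^2}{\delta+(1+\delta)\omega}\right\}.
\end{aligned}\tag{3.7}
$$

Hence $W_{\rm hi}/W_{\rm lo}\ge1+\omega$, with equality exactly when $\rho_{e,t_0}=0$. Every formula based on means and variances has a worst-case error factor of at least $\sqrt{1+V/L^2}$.

#### 3.2.2 LDD

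$$
W_{\rm hi}=\frac{d+v}{p_e(1-p_e)},\qquad 
W_{\rm lo}=\frac{d+(1/v+V/A)^{-1}}{p_e(1-p_e)},\qquad 
\frac{W_{\rm hi}}{W_{\rm lo}}=\frac{\lambda+\omega}{\lambda(1+\omega)}. \tag{3.8}
$$

The ratio increases to $1/\lambda$ as $V$ grows.

The upper end is the variance for $V(t_0)=0$. That this formula is conservative, as the earlier grid searches suggested, also follows by comparison with the estimator that averages individual slopes. Formula (3.8) shows that it cannot be lowered at all, however large the known variance of entry age.

The lower end is attained by two cohorts in each group, at the roots of $y^2-\bar y_ky-\omega=0$ (Appendix A.3).

### 3.3 Higher moments

Skewness, kurtosis and further moments narrow the range, but they never reduce it to a point.

**Result 2.** *Under CMD or LDD, with a common within-group variance of entry age, for every $m\ge1$,*

$$
1+(1-\lambda)\min_k\varepsilon_k\ \le\ \frac{W_{\rm hi}}{W_{\rm lo}}\ \le\ 1+\frac{\max_k n_k\varepsilon_k}{\lambda}. \tag{3.9}
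$$

*(a) If the moments in both groups are those of normal distributions, then as $m\to\infty$ with everything else fixed,*

$$
\log\left(W_{\rm hi}/W_{\rm lo}-1\right)\sim-2\sqrt{m/\omega}.
$$

*(b) If they are those of lognormal distributions, possibly shifted, then $\inf_mW_{\rm hi}/W_{\rm lo}>1$.*

*(c) Fix $m$ and $\lambda$, and take normal moments with $\bar y_0=\bar y_1=0$. Let $W_{\rm nor}$ be the variance for normal entry ages. As $\omega\to\infty$, $W_{\rm hi}/W_{\rm nor}\to\infty$ under CMD, while under LDD*

$$
\frac{W_{\rm hi}}{W_{\rm nor}}\to\frac1{1-(1-\lambda)\Lambda_m},\qquad 
\Lambda_m=\prod_{j=1}^{\lfloor m/2\rfloor}\frac{2j}{2j+1}.
$$

The proof is in Appendix A.4. By (a), even when every moment agrees with normality, the number of moments needed to guarantee relative error $\eta$ is asymptotic to $(\omega/2)\log^2(1/\eta)$ as $\eta\to0$. Part (b) concerns one of the families in the earlier sensitivity analysis: there is a positive error that no number of moments removes. By (c), under CMD the normal calculation can fall short by an arbitrarily large factor, even when any prescribed number of moments agree with normality.

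### 3.4 Known age range

Some of the distributions that approach (3.4) put a little mass at very remote ages. Suppose now that, in a given group, $y$ is also known to lie in $[y_1,y_2]$. For a symmetric matrix $\mathbf S$ with trace one, set

$$
\nu_0=S_{00},\qquad \nu_1=S_{01},\qquad \nu_{j+2}=\mathbb E[y^j]-\nu_j\quad(0\le j\le2m).
$$

By the substitution $d\nu=dF/(1+y^2)$, the matrix $\mathbf S$ is attainable exactly when these are the moments of a nonnegative measure on $[y_1,y_2]$. By the truncated Hausdorff theorem (Schmüdgen, 2017, Theorem 10.1), this holds exactly when

$$
(\nu_{j+l})_{j,l=0}^{m+1}\succeq0,\qquad 
\big((y_1+y_2)\nu_{j+l+1}-y_1y_2\nu_{j+l}-\nu_{j+l+2}\big)_{j,l=0}^{m}\succeq0. \tag{3.10}
$$

The exact range of $W$ is then an optimization over two numbers per group.

For $m=1$ and $|y|\le Y$ there is also a simple bound,

$$
h=\min_\xi\mathbb E\left[\frac{(y-\xi)^2}{1+y^2}\right]\ge\frac\omega{1+Y^2}. \tag{3.11}
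$$

When $\bar y_k=0$, equality holds for the distribution with mass $\omega/(2Y^2)$ at each of $\pm Y$ and the rest at zero. The best distribution for LDD, on $\pm\sqrt\omega$, is still allowed. In this centered case the LDD range therefore has positive length whenever $Y^2>\omega$.

## 4 Optimal Allocation and Choice of Distribution

Suppose the first measurement costs $\kappa$ times as much as each later one. The optimal number of repeated measures then minimizes $(\kappa+r)W$ (Basagaña and Spiegelman, 2022, section 4). If the power must hold for all admissible distributions, Result 1 replaces this objective by $(\kappa+r)W_{\rm hi}$.

Under LDD with only means and variances known, (3.8) makes this exactly the problem with $V(t_0)=0$. Any saving credited to the spread of entry ages must therefore rest on further information, such as higher moments or an age range.

One might hope to replace the normal distribution by a single cautious shape. No such shape exists.

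**Result 3.** *Suppose entry age is independent of exposure, and fix $p_e$, $\mathbf s$, $\mathbf R$, $d$ and $d_0$. Take two different entry-age distributions with the same mean and the same finite variance. Under CMD, there is a value of $t^*$ at which the first requires strictly fewer participants, and another at which it requires strictly more. The same holds under LDD.*

The proof is in Appendix A.5. Every real $t^*$ corresponds to a valid covariance matrix, with $\sigma_{01}=-dt^*$ and $\sigma_{b_0}^2=d_0+dt^{*2}$.

## 5 Illustrative Examples

In both examples, age is measured from the mean entry age.

We first revisit the lung function study in Table 5 of Basagaña and Spiegelman (2022). It has $r=6$ follow-up visits three years apart, $p_e=0.79$ and $V(t_0)=100$. The baseline residual variance is $0.34$, the baseline reliability is $0.877$, the slope reliability is $0.36$, and the intercept–slope correlation is $-0.32$. These values give $A=0.2736$, $t^*=18.1$ and $L=67.7$ years.

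**Table 1.** Participants needed for 90% power at level 0.05, rounded up, for $|\beta_2|=0.35086$ and $|\gamma_3|=0.0035476$.

| Pattern | $\rho_{e,t_0}$ | Published, assuming normality | Range from (3.7) or (3.8) |
|---|---|---|---|
| CMD | 0 | 147 | 144–147 |
| CMD | 0.8 | 160 | 159–161 |
| LDD | 0 | 1260 | 1258–1305 |
| LDD | 0.8 | 1289 | 1288–1305 |

The standard deviation of entry age is small compared with $L$. As a result, the published figures are within 4% of the correct ones for every admissible distribution.

The conclusion changes when the two are comparable. Take two visits two years apart, $\mathbf R=2\mathbf I$, $\sigma_{b_0}^2=4.25$, $\sigma_{01}=-0.25$ and $d=0.25$. Give both groups the same mean entry age and a standard deviation of five years. Then $\lambda=0.2$, $L=5$, $\bar y_k=0$ and $\omega=1$. Normal entry ages give $a=0.6557$ and $h=0.3443$.

**Table 2.** Range of the required sample size, relative to the normal calculation, when the first $2m$ moments are normal.

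| $2m$ | Diagonal of $\mathbf S^-$ | $\varepsilon$ | CMD | LDD |
|---|---|---|---|---|
| 2 | $1/2,\ 0$ | $1/2$ | 0.66–1.31 | 0.79–2.38 |
| 4 | $1/2,\ 1/4$ | $1/4$ | 0.87–1.31 | 0.79–1.19 |
| 6 | $3/5,\ 1/4$ | $3/20$ | 0.87–1.09 | 0.91–1.19 |
| 8 | $3/5,\ 4/13$ | $6/65$ | 0.95–1.09 | 0.91–1.07 |

Substantial errors need neither skewness nor remote ages. Suppose $8/9$ of the participants enter at the mean age and $1/18$ enter fifteen years on either side. The LDD study then needs 70% more participants than the normal calculation gives, and a nominal power of 90% falls to 70%. Cohorts at $0$ and $\pm5\sqrt3$ years, with weights $2/3$, $1/6$ and $1/6$, match the first five normal moments and still need 19% more.

## 6 Conclusions

With random intercepts and slopes, finitely many moments of entry age determine an interval of sample sizes, and (3.4) gives its ends. The bound (3.5) is the exact limit on how far a moment-based formula can be improved. For CMD and LDD, an investigator can check (3.7) or (3.8) by hand before assuming normality. When the interval is wide, the remedy is more information about the ages to be recruited.

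We assumed known covariance parameters and no dropout, and we did not impose shape restrictions such as unimodality. The mean may be a polynomial in age, but only the intercept and slope may be random. Random curvature generally replaces $1+y^2$ by a polynomial of higher degree, and our sharpness argument does not cover that case.

## Appendix

### A.1 Proof of formulas (2.7)–(2.9)

Let $\mathbf x=Ly\mathbf 1+\tilde{\mathbf s}$ be the vector of visit ages measured from $t^*$, and let $\boldsymbol\Omega=\mathbf R+d_0\mathbf 1\mathbf 1'$. The random level at age $t^*$ is uncorrelated with the random slope, so $\boldsymbol\Sigma=\boldsymbol\Omega+d\,\mathbf x\mathbf x'$. From (2.5),

$$
\mathbf 1'\boldsymbol\Omega^{-1}\mathbf 1=1/A,\qquad \mathbf 1'\boldsymbol\Omega^{-1}\tilde{\mathbf s}=0,\qquad \tilde{\mathbf s}'\boldsymbol\Omega^{-1}\tilde{\mathbf s}=1/v .
$$

Hence $1/d+\mathbf x'\boldsymbol\Omega^{-1}\mathbf x=L^2(1+y^2)/A$, and the Sherman–Morrison formula gives

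$$
\boldsymbol\Sigma^{-1}=\boldsymbol\Omega^{-1}-\frac A{L^2}\,\frac{\boldsymbol\Omega^{-1}\mathbf x\mathbf x'\boldsymbol\Omega^{-1}}{1+y^2}. \tag{A.1}
$$

The vector $\mathbf u=\sqrt A\,\mathbf X_k'\boldsymbol\Omega^{-1}\mathbf x/L$ is a polynomial in $y$ of degree at most $m+1$. Division by $1+y^2$ gives $\mathbf u=(1+y^2)\mathbf g+\mathbf l$. Here $\mathbf g$ has degree at most $m-1$, and $\mathbf l=\mathbf u_0+y\mathbf u_1$ with constant vectors $\mathbf u_0,\mathbf u_1$.

Set $\mathbf H_k=(\mathbf u_1,-\mathbf u_0)$. Expanding shows that

$$
\mathbf l\mathbf l'+\mathbf H_k\mathbf f\mathbf f'\mathbf H_k'=(1+y^2)\mathbf H_k\mathbf H_k' .
$$

Therefore $\mathbf X_k'\boldsymbol\Sigma^{-1}\mathbf X_k=\mathbf P_k+\mathbf H_k\mathbf f\mathbf f'\mathbf H_k'/(1+y^2)$, where

$$
\mathbf P_k=\mathbf X_k'\boldsymbol\Omega^{-1}\mathbf X_k-(1+y^2)\mathbf g\mathbf g'-\mathbf g\mathbf l'-\mathbf l\mathbf g'-\mathbf H_k\mathbf H_k'
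$$

has degree at most $2m$. This proves (2.7). Appendix A.3 uses only the form of (2.7), so it applies to any decomposition of that form.

For a straight line, write the mean as $\boldsymbol\mu=\theta_0\mathbf 1+\theta_1\mathbf x$. Put $\ell=\theta_0+\theta_1Ly$ and $\phi=(1-\lambda)L\theta_1$. By (A.1) and $A/v=\lambda L^2$,

$$
A\,\boldsymbol\mu'\boldsymbol\Sigma^{-1}\boldsymbol\mu=\ell^2+\lambda L^2\theta_1^2-\frac{(y\ell+\lambda L\theta_1)^2}{1+y^2}
=\delta\phi^2+\frac{(\theta_0+\phi y)^2}{1+y^2}.
$$

The second equality uses $(y\ell+b)^2+(\ell-yb)^2=(1+y^2)(\ell^2+b^2)$ with $b=\lambda L\theta_1$. One participant's expected information for $(\theta_0,\phi)$ is thus $\mathbf K/A$, where

$$
\mathbf K=\mathbf S+\operatorname{diag}(0,\delta),\qquad 
(\theta_0,\phi)\,\mathbf K\,(\theta_0,\phi)'=a(\theta_0+\xi\phi)^2+(\delta+h)\phi^2. \tag{A.2}
$$

Replacing the intercept in group $k$ by $\psi_k=\theta_{0k}+\xi_k\phi_k$ makes the information diagonal.

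- Under CMD, $\phi_0=\phi_1=\phi$ and $\beta_2=\psi_1-\psi_0-(\xi_1-\xi_0)\phi$. This gives (2.8).
- Under LDD, $\gamma_3=(\phi_1-\phi_0)/\{(1-\lambda)L\}$. Since $A/\{(1-\lambda)L\}^2=\delta(d+v)$, this gives (2.9).

These steps are valid for any positive semidefinite $\mathbf S$ with $S_{00}>0$, including $\mathbf S^\pm$. In particular, $\mathbf M^-$ is nonsingular under CMD and LDD.

### A.2 Proof of formulas (3.2) and (3.3)

**Containment.** Let $F$ be admissible and $\boldsymbol\zeta\in\mathbb R^2$. Expanding the square and minimizing over the coefficients of a real polynomial $g$ gives

$$
\boldsymbol\zeta'\{\mathbf S(F)-\mathbf S^-\}\boldsymbol\zeta
=\min_{\deg g<m}\ \mathbb E_F\left[\frac{\{\boldsymbol\zeta'\mathbf f-(1+y^2)g(y)\}^2}{1+y^2}\right]. \tag{A.3}
$$

So $\mathbf S(F)-\mathbf S^-$ is positive semidefinite. Its trace is $\varepsilon$, so $\mathbf S(F)$ lies in (3.2). It follows that $\mathbf S^-\preceq\mathbf S(F)\preceq\mathbf S^+$. Formula (A.3) also shows that $\mathbf S^-$ is nondecreasing in $m$.

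**The value of $\varepsilon$.** Add (A.3) for $\boldsymbol\zeta=(1,0)'$ and $(0,1)'$, and combine the two real polynomials into one complex polynomial $g$. Then

$$
\varepsilon=\min_{\deg g<m}\mathbb E\,\frac{|1+\mathrm iy-(1+y^2)g|^2}{1+y^2}=\min_{\deg g<m}\mathbb E\,|1-(1-\mathrm iy)g|^2 .
$$

The polynomials $1-(1-\mathrm iy)g$ are exactly those of degree at most $m$ that equal one at $-\mathrm i$. Writing them as $\sum_jc_jq_j$, we minimize $\sum_j|c_j|^2$ subject to $\sum_jc_jq_j(-\mathrm i)=1$. The Cauchy–Schwarz inequality and its case of equality give (3.3).

**Attainment.** We use the matrix construction of Gauss–Radau quadrature (Golub, 1973). For real $b$, let $\mathbf T_b$ be the symmetric matrix with entries $T_{jl}=\mathbb E[yq_jq_l]$, $0\le j,l\le m$, except that its last diagonal entry is $b$. Only moments of order at most $2m$ enter.

Let $\mathbf e_0,\dots,\mathbf e_m$ be the coordinate vectors. In the basis $q_0,\dots,q_m$, the matrix $\mathbf T_b$ acts as multiplication by $y$ on polynomials of degree below $m$. By induction on the degree, $q_j(\mathbf T_b)\mathbf e_0=\mathbf e_j$ for $j\le m$.

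The spectral theorem gives a distribution $F_b$ on the eigenvalues of $\mathbf T_b$ such that $\mathbb E_{F_b}[g]=\mathbf e_0'g(\mathbf T_b)\mathbf e_0$ for every polynomial $g$. Then $\mathbb E_{F_b}[q_jq_l]=\mathbf e_j'\mathbf e_l$. The products $q_jq_l$ span the polynomials of degree at most $2m$, so $F_b$ is admissible. It has exactly $m+1$ support points, because it carries $m+1$ orthonormal functions.

Define

$$
Q_b(y)=(y-b)q_m(y)-\sum_{l<m}T_{lm}q_l(y).
$$

Since $Q_b(\mathbf T_b)\mathbf e_0=\mathbf 0$, this polynomial vanishes on the support of $F_b$. It has degree $m+1$, so all its zeros are real and $Q_b(\mathrm i)\ne0$.

Division gives $Q_b=\boldsymbol\zeta_b'\mathbf f-(1+y^2)g$, with $\deg g<m$ and $\boldsymbol\zeta_b=(\operatorname{Re}Q_b(\mathrm i),\operatorname{Im}Q_b(\mathrm i))'$. By (A.3), $\mathbf S(F_b)-\mathbf S^-$ annihilates $\boldsymbol\zeta_b$. It is therefore $\varepsilon$ times the projection onto the line orthogonal to $\boldsymbol\zeta_b$.

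The zeros of the orthogonal polynomial $q_m$ are also real. Hence $Q_b(\mathrm i)=Q_0(\mathrm i)-bq_m(\mathrm i)$ traces a straight line that misses the origin. That line meets every line through the origin except one. So the $F_b$ produce every rank-one $\mathbf U$ in (3.2) except one.

The rank-one matrices form the boundary circle of the disc. Every interior point lies on a chord that avoids the exceptional point, and is attained by a mixture of two distributions $F_b$.

### A.3 Proof of Result 1

For positive semidefinite $\mathbf M$, put $W(\mathbf M)=\sup_{\mathbf B}(2\mathbf c'\mathbf B-\mathbf B'\mathbf M\mathbf B)$. This is nonincreasing in $\mathbf M$, and equals $\mathbf c'\mathbf M^{-1}\mathbf c$ when the inverse exists.

Every admissible distribution has at least $m+1$ support points, so identifiability makes $\mathbf M$ nonsingular. By Appendix A.2, $\mathbf M^-\preceq\mathbf M\preceq\mathbf M^+$. Hence $W_{\rm lo}\le W\le W_{\rm hi}$.

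Write $\mathbf M_U$ for (2.7) evaluated at the points $\mathbf S_k^-+\varepsilon_k\mathbf U_k$ of the discs. It is a limit of attainable information matrices, so it is positive semidefinite.

**Upper end.** Given $\mathbf B$, choose each $\mathbf U_k$ of rank one with $\mathbf U_k\mathbf H_k'\mathbf B=\mathbf 0$. Then $\mathbf B'\mathbf M_U\mathbf B=\mathbf B'\mathbf M^-\mathbf B$. This is therefore the infimum of $\mathbf B'\mathbf M\mathbf B$ over admissible distributions, and also over the distributions $F_b$ alone. In particular $\mathbf M^-\succeq0$. Interchanging the suprema over distributions and over $\mathbf B$ gives $\sup W=W(\mathbf M^-)$.

**Lower end.** Let $\mathbf B^*=(\mathbf M^+)^{-1}\mathbf c$. Choose each $\mathbf U_k$ of rank one with $\mathbf U_k\mathbf H_k'\mathbf B^*=\mathbf H_k'\mathbf B^*$. Then $\mathbf M_U\mathbf B^*=\mathbf M^+\mathbf B^*=\mathbf c$, so $W(\mathbf M_U)=\mathbf c'\mathbf B^*=W_{\rm lo}$.

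For $0<t<1$, the interior points $(1-t)\mathbf U_k+t\mathbf I/2$ are attainable. Their information is at least $(1-t)\mathbf M_U$, so their variance is at most $W_{\rm lo}/(1-t)$. Letting $t\to0$ gives $\inf W=W_{\rm lo}$.

If $\mathbf M^-$ is nonsingular, $W$ is continuous on the product of the closed discs. The lower end is then attained or approached by the distributions $F_b$ themselves.

Finally, mixtures preserve admissibility and $W$ is continuous along them. So all intermediate values occur. This proves Result 1.

**The two cohorts of section 3.2.2.** The mean $\bar y_k$ lies between the roots of $y^2-\bar y_ky-\omega$. The distribution on these roots with that mean has variance $\omega$. The remainder of the quadratic modulo $1+y^2$ is $-(1+\omega)-\bar y_ky$.

By (A.3), $\mathbf U_k$ annihilates $(1+\omega,\bar y_k)'$, so it fixes $\boldsymbol\zeta=(-\bar y_k/(1+\omega),1)'$. Hence $\mathbf S(F_k)\boldsymbol\zeta=\mathbf S_k^+\boldsymbol\zeta=(0,\omega/(1+\omega))'$. This gives $h_k=\omega/(1+\omega)$, as required.

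### A.4 Proof of Result 2

Let $\mathbf K_k^\pm$ be the matrix in (A.2) evaluated at $\mathbf S_k^\pm$, so that $\mathbf K_k^+=\mathbf K_k^-+\varepsilon_k\mathbf I$. We have $\operatorname{tr}\mathbf K_k^-\le1+\delta=1/(1-\lambda)$. Since $\mathbf S^-$ is nondecreasing in $m$, the trace of $(\mathbf K_k^-)^{-1}$ is at most its value for $m=1$. That value is

$$
n_k+(1+\bar y_k^2)/\delta\le n_k/\lambda .
$$

Thus $(1-\lambda)\mathbf K_k^-\preceq\mathbf I\preceq(n_k/\lambda)\mathbf K_k^-$, and

$$
\{1+(1-\lambda)\varepsilon_k\}\mathbf K_k^-\preceq\mathbf K_k^+\preceq(1+n_k\varepsilon_k/\lambda)\mathbf K_k^- .
$$

Adding the contributions of the two groups to the information and inverting proves (3.9).

**(a)** Let $\tilde q_j$ be the orthonormal polynomials of the standard normal distribution. For fixed nonreal $z$, $\log|\tilde q_j(z)|\sim|\operatorname{Im}z|\sqrt j$ as $j\to\infty$ (Szegő, 1975, section 8.23). Here $q_j(\mathrm i)=\tilde q_j\{(\mathrm i-\bar y_k)/\sqrt\omega\}$. So (3.3) gives $\log\varepsilon_k\sim-2\sqrt{m/\omega}$ in both groups. Now apply (3.9).

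**(b)** If a distribution with all moments finite is not determined by them, then $\sum_{j\ge0}|q_j(z)|^2<\infty$ for every nonreal $z$ (Akhiezer, 1965, chapter 2). A lognormal distribution is not determined by its moments (Heyde, 1963), and this property survives changes of location and scale. By (3.3), each $\varepsilon_k$ decreases to a positive limit. Again apply (3.9).

**(c)** For normal $y$ with mean zero and variance $\omega$, let $a_{\rm nor}=\mathbb E[1/(1+y^2)]$. It tends to zero as $\omega\to\infty$. It is also at least $\Pr(|y|\le1)/2$, which is of order $\omega^{-1/2}$.

For CMD, use in both groups the Gauss–Hermite quadrature distribution with a fixed even number $J>m$ of nodes, scaled by $\sqrt\omega$. It matches the normal moments through order $2J-1$, so it is admissible. It has no node at zero, so $a=O(1/\omega)$. By (2.8), $W_{\rm hi}/W_{\rm nor}\ge a_{\rm nor}/a\to\infty$.

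For LDD, the odd moments vanish, so $\mathbf S^-$ is diagonal. Its value of $h$ is $1-\varepsilon-S^-_{00}$, where $0\le S^-_{00}\le a_{\rm nor}\to0$. Also

$$
\frac1\varepsilon\to\sum_{j\le m}\tilde q_j(0)^2=\sum_{j=0}^{\lfloor m/2\rfloor}\binom{2j}j4^{-j}=\frac1{\Lambda_m},
$$

where the last equality follows by induction. The normal distribution has $h=1-a_{\rm nor}\to1$. By (2.9), $W_{\rm hi}/W_{\rm nor}\to(\delta+1)/(\delta+1-\Lambda_m)$, which is the stated limit.

### A.5 Proof of Result 3

Changing $t^*$ leaves $A$, $v$ and $L$ fixed and replaces $y$ by $y-t$, where $t$ can be any real number. For a distribution $F$, put

$$
a_F(t)=\int\frac{dF(y)}{1+(y-t)^2}.
$$

This is a fixed multiple of the convolution of $F$ with the Cauchy density. Its integral over $t$ is the same for all $F$. It determines $F$, because the Cauchy characteristic function has no zeros. Hence, if $F\ne\tilde F$, the continuous function $a_F-a_{\tilde F}$ takes both signs.

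Under CMD, (2.8) reduces to $W=A/\{w_0w_1a_F(t)\}$, and the claim follows.

Under LDD, let $G(z)=\int(y-z)^{-1}dF(y)$. At $z=t+\mathrm i$ we have $S_{00}=\operatorname{Im}G$, $S_{01}=\operatorname{Re}G$ and $S_{11}=1-S_{00}$. Therefore

$$
\frac1{1-h}=\frac{\operatorname{Im}G}{|G|^2}=\operatorname{Im}(-1/G).
$$

If $F$ has mean $\bar y$ and finite variance $\omega>0$, there is a probability distribution $F^\circ$ such that

$$
-1/G(z)=z-\bar y+\omega\int\frac{dF^\circ(x)}{x-z}\qquad(\operatorname{Im}z>0)
$$

(Maassen, 1992, Proposition 2.2). Taking imaginary parts gives $1/(1-h)=1+\omega\,a_{F^\circ}(t)$.

The transform $G$ determines $F$, so different distributions with the same mean and variance have different $F^\circ$. By the first paragraph, the difference between their values of $h$ takes both signs as $t$ varies. Since (2.9) is strictly decreasing in $h$, the claim follows.
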